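\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}

\begin{document}
\title{A Cube-Root Threshold for Maximum Delay\\ in Time Disjoint Walks on Oriented Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Time Disjoint Walks (TDW), introduced by Bayen, Goodman and Vinitsky, $k$ trips cross a digraph at constant speed. A trip may be held at its source but cannot stop afterwards, and no two trips may be at one vertex at the same time. The original objectives measure arrival times, which include the unavoidable travel time. We ask how long a trip has to \emph{wait}, and minimize the maximum delay.

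We determine the exponent of approximability on oriented trees, where all routes are forced. We give a polynomial-time $O(k^{1/3})$-approximation algorithm. For every $\epsilon>0$, we show that it is NP-hard to distinguish maximum delay at most $2$ from maximum delay greater than $k^{1/3-\epsilon}$, even on oriented trees of max degree three. On runways (directed paths with leaves attached), we show that it is NP-hard to distinguish maximum delay at most $9$ from maximum delay greater than $k^{1/7-\epsilon}$.

The algorithm rests on a Helly-type lemma. Fractional schedules, each best at a different vertex, can be spliced into one partial schedule that is as good as the best at every vertex.
\end{abstract}

\section{Introduction}
\subsection{Related work}
Bayen, Goodman and Vinitsky~\cite{BGV} proposed Time Disjoint Walks as a model of collision-free routing of autonomous vehicles, with the sum or the maximum of the arrival times as objective. They solve both versions on oriented stars and prove the min-sum version NP-hard on \emph{runways}, in which the center of the star is stretched into a directed path. They also give hardness and approximation results for DAGs. Related problems have since been studied in temporal graphs~\cite{Klobas}.

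With prescribed paths, the model is known as \emph{direct} routing. Busch, Magdon-Ismail, Mavronicolas and Spirakis~\cite{Busch} obtain near-optimal makespan on trees, and prove hardness on general networks by a reduction from coloring. Adler, Rosenberg, Sitaraman and Unger~\cite{Adler} study bufferless messages on a line, with release times and deadlines. They show that delivering the most messages on time is NP-hard, and approximate it within a factor of two. Deciding whether all deadlines can be met amounts to coloring an interval graph with a range of allowed colors at each vertex, which is NP-complete~\cite{BDM}.

The closest work on our objective is that of Irani and Leung~\cite{IL}. They minimize the maximum response time of unit jobs with an interval or bipartite conflict graph, in the online setting. Online maximum flow time on a line with buffers is studied in~\cite{Boyar}. For unit flows on a switch, Jahanjou, Rajaraman and Stalfa~\cite{JRS} prove that the maximum response time is NP-hard to approximate below $4/3$, and they attain the optimum using extra capacity. Pa, Rajaraman and Stalfa~\cite{PRS} show that the natural load bound for endpoint-capacitated flows can be off by the square root of the number of requests. We know of no earlier offline approximation or inapproximability result for maximum delay on runways or oriented trees.

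\subsection{Contributions}
Arrival times can hide the cost of coordination, because a long journey makes a long wait look small. On oriented trees the min-max objective has an easy $2$-approximation (Remark~\ref{rem:others}), but that schedule may hold a vehicle for a long time when almost no waiting is needed. So we subtract the travel time and ask: \emph{if every trip could be served with a short delay, how short a delay can be found in polynomial time?} We work on oriented trees. This class contains both the stars and the runways of~\cite{BGV}, and it leaves nothing to choose except the delays. Our results are as follows.
\begin{itemize}
\item Maximum delay has a polynomial-time $O(k^{1/3})$-approximation on all oriented trees (Theorem~\ref{thm:alg}). The algorithm is offline and uses no extra speed or capacity.
\item The exponent $1/3$ is optimal unless $\mathrm{P}=\mathrm{NP}$. On oriented trees of max degree three, it is NP-hard to distinguish delay at most $2$ from delay greater than $k^{1/3-\epsilon}$ (Theorem~\ref{thm:tree}). The constant $2$ is also optimal, since delay at most $1$ can be recognized in polynomial time.
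\item The boundary between stars and runways becomes a polynomial gap. Stars are solvable exactly, while on runways it is NP-hard to distinguish delay at most $9$ from delay greater than $k^{1/7-\epsilon}$ (Theorem~\ref{thm:runway}). We do not determine the exact exponent for runways.
\end{itemize}
By Lemma~\ref{lem:slots}, these are also results on the offline maximum response time of unit jobs whose conflicts are intersections of directed paths in an oriented tree. The runway bound holds for interval conflict graphs.

Section~\ref{sec:def} defines the problem and restates it in terms of time slots. Section~\ref{sec:boundary} treats stars and runways. Section~\ref{sec:hard} proves the lower bound for oriented trees, and Section~\ref{sec:alg} gives the matching algorithm. Section~\ref{sec:concl} lists open problems.

\section{Time Disjoint Walks with maximum delay}\label{sec:def}
We write $[n]:=\{1,\dots,n\}$. An \emph{oriented tree} is a tree with a direction on each edge. A \emph{runway} is a directed path with leaves attached by arcs in either direction.

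\begin{definition}[Max-delay TDW]
We are given a digraph with positive integer arc lengths $\lambda$, and demands $(s_1,t_1),\dots,(s_k,t_k)$ on distinct vertices, with $t_i$ reachable from $s_i$. For each $i$ we choose an integer $d_i\ge0$ and a walk $W_i$ from $s_i$ to $t_i$. Trip $i$ visits the last vertex of each prefix of $W_i$ at time $d_i$ plus the length of that prefix. No two trips may visit the same vertex at the same time. The goal is to minimize $\max_i\big(d_i+\lambda(W_i)-\mathrm{dist}(s_i,t_i)\big)$.
\end{definition}

On an oriented tree each $W_i$ is forced, so the objective is $\max_i d_i$. The lengths can then be replaced by release times, much as is done for the line in~\cite{Adler}.

\begin{definition}[Slot form]
We are given an oriented tree $H$, directed paths $P_1,\dots,P_k$ in $H$, and integer \emph{release times} $r_1,\dots,r_k$. Paths may repeat and may be single vertices. A \emph{schedule} serves each trip $i$ in an integer \emph{slot} $y_i\ge r_i$, so that paths sharing a vertex get different slots. The delay of trip $i$ is $y_i-r_i$, and $\OPT$ is the least possible maximum delay.
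\end{definition}

\begin{lemma}\label{lem:slots}
Max-delay TDW on oriented trees and the slot form reduce to each other in polynomial time, preserving $k$ and all delays. From the slot form, we may produce a TDW instance of max degree three. Alternatively, if $H$ is a directed path, we may produce a runway.
\end{lemma}
\begin{proof}
An oriented tree has an integer potential $\varphi$ with $\varphi(v)-\varphi(u)=\lambda(u,v)$ on every arc. Trip $i$ visits $v\in W_i$ at time $d_i-\varphi(s_i)+\varphi(v)$. Put $r_i:=-\varphi(s_i)$ and $y_i:=r_i+d_i$. Then two trips collide exactly when their paths meet and their slots are equal.

Conversely, attach a new leaf $s_i$ by an arc into the first vertex of $P_i$, and a new leaf $t_i$ by an arc out of its last vertex. If $H$ is a directed path, this gives a runway. To get max degree three, replace each vertex $v$ of $H$ by a directed path with one vertex for each incident arc, placing the entering arcs before the leaving arcs. All trips through $v$ use the vertex of the last entering arc, so the same pairs of trips meet as before. In either case, give length $1$ to all arcs except those leaving the $s_i$. Choose the remaining lengths so that $-\varphi(s_i)=r_i+C$, for a constant $C$ large enough to make them positive.
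\end{proof}

From now on we use the slot form. The \emph{load} of a vector $z\in[0,1]^k$ at a vertex $v$ is $\ell(z,v):=\sum_{i:v\in P_i}z_i$. We identify sets of trips with their indicator vectors. We need two standard facts.
\begin{itemize}
\item[(F1)] \emph{A set of trips with load at most $L$ everywhere can be split into $L$ sets of disjoint paths.} Root $H$, and color the paths greedily in order of the depth of their top vertices. Every earlier path that meets the current one contains its top vertex.
\item[(F2)] \emph{A polytope defined by integer upper and lower bounds on the coordinates $z_i$ and the loads $\ell(z,v)$ has integral vertices.} Split each vertex of $H$ into an arc. The load matrix is then a submatrix of a network matrix, so it is totally unimodular~\cite[Chapter~19]{Sch}.
\end{itemize}

Given a schedule, call trip $i$ \emph{pending} at time $t$ if $r_i\le t<y_i$. The \emph{backlog} $q_t(v)$ is the number of pending trips through $v$.

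\begin{lemma}\label{lem:backlog}
In a schedule of maximum delay at most $D$:
\begin{enumerate}
\item[(a)] $0\le q_t(v)\le D$;
\item[(b)] every trip pending at time $t$ was released after time $t-D$;
\item[(c)] if $a$ trips through $v$ are released during $(t,t']$, then $q_{t'}(v)\ge q_t(v)+a-(t'-t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A pending trip has $t<y_i\le r_i+D\le t+D$, and each slot serves at most one trip through $v$.
\end{proof}

\begin{remark}\label{rem:others}
Two comparisons explain our choice of objective and of graph class. First, min-max TDW has a $2$-approximation on oriented trees. Let $L$ be the maximum load of the set of all trips, and color the trips with $L$ colors by (F1). Serve each trip in the first slot $y_i\ge r_i$ congruent to its color modulo $L$. All delays are at most $L-1$, which is a lower bound on the min-max optimum, as is the length of each trip.

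Second, on DAGs it is NP-hard to decide whether the maximum delay is zero, so no finite ratio is possible unless $\mathrm{P}=\mathrm{NP}$. Take an instance of vertex-disjoint paths in a DAG, which is NP-complete (apply~\cite{EIS} to line digraphs). Use a topological numbering as the potential, and attach new source leaves of equal potential.
\end{remark}

\section{A complexity boundary}\label{sec:boundary}
\subsection{Cases solvable in polynomial time}
\begin{proposition}\label{prop:easy}
Max-delay TDW is solvable in polynomial time on oriented stars. On any oriented tree, one can find in polynomial time an optimal schedule if $\OPT\le1$, and otherwise report that $\OPT\ge2$.
\end{proposition}
\begin{proof}
On a star all trips contain the center. If $r_i<r_j$ and $y_i>y_j$, exchanging the two slots does not increase the maximum delay. So it is optimal to serve the trips in order of release, each as early as possible. On a tree, first test the schedule $y=r$. If it fails, the choices $y_i\in\{r_i,r_i+1\}$ form an instance of 2-SAT.
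\end{proof}

\subsection{Maximum delay on runways is hard to approximate}
Both of our reductions start from the following NP-complete problem~\cite[problem LO4]{GJ}.

\begin{definition}[Positive 1-in-3 SAT]
Given variables and \emph{clauses}, which are sets of three variables, decide whether some $0/1$ assignment gives each clause exactly one variable of value $1$.
\end{definition}

We keep the vertices fully loaded, so that by Lemma~\ref{lem:backlog}(c) a wasted slot is never recovered. The backlogs then store an assignment. Amplifying a small loss with a long stream of jobs is familiar from flow-time scheduling~\cite{KTW}. Our use of a Hadamard matrix follows the hardness proof for discrepancy by Charikar, Newman and Nikolov~\cite{CNN}.

\begin{theorem}\label{thm:runway}
For every $\epsilon\in(0,1/7)$, it is NP-hard to distinguish $\OPT\le9$ from $\OPT>k^{1/7-\epsilon}$ for max-delay TDW on runways.
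\end{theorem}
\begin{proof}
Take a formula with variables $\alpha_1,\dots,\alpha_n$ and $m$ clauses. Let $D:=(nm)^{\lceil1/\epsilon\rceil}$, and let $M$ be the power of two with $4mD^2<M\le8mD^2$. Fix an $M\times M$ Hadamard matrix, that is, a $\pm1$ matrix with orthogonal rows.

\textbf{The path and the tests.} The tree $H$ is a directed path whose vertices alternate between \emph{spacers} and \emph{lanes}. Its first vertex $v_-$ and last vertex $v_+$ are spacers. The lanes are labeled, in order, by $M$ copies of the sequence $\alpha_1,\dots,\alpha_n,e$, where $e$ is a new symbol.

A \emph{test} consists of a clause $C$ and a row $\eta$ of the Hadamard matrix. It gives a lane $v$ of copy $j$ the sign $\sigma(v):=\eta_j$ if its label is in $C$, the sign $-\eta_j$ if its label is $e$, and the sign $0$ otherwise. Color blue the arc leaving each lane of sign $+1$ and the arc entering each lane of sign $-1$. Color all other arcs red. The \emph{red tiles} are the subpaths left by deleting the red arcs, and the \emph{blue tiles} are those left by deleting the blue arcs.

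For a function $f$ on the vertices, let $R_f(v)$ be the sum of $f(b)-f(a)$ over the red arcs $(a,b)$ that precede $v$. Define $B_f$ in the same way from the blue arcs. Then $R_f$ is constant on red tiles, $B_f$ is constant on blue tiles, and $R_f+B_f=f-f(v_-)$. If $f$ vanishes on spacers, then for every spacer $u$,
\begin{equation}\label{eq:red}
R_f(u)=\sum_{\text{lanes }v\text{ before }u}\sigma(v)f(v).
\end{equation}

\textbf{The trips.} Trips are released in batches, at times $0,5,10,\dots$. There are $D+1$ identical \emph{rounds}, each consisting of:
\begin{enumerate}
\item An opening batch, with five one-vertex trips at each vertex and a sixth at each $e$-lane.
\item $\lceil nM/D\rceil$ \emph{passes} through all $mM$ tests. A test lasts $D$ batches, each holding three copies of every red tile and two copies of every blue tile.
\item A closing batch, with five one-vertex trips at each spacer and four at each lane.
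\item $D$ batches, each holding five copies of the whole path.
\end{enumerate}
A batch has $O(nM)$ trips and a round has $O(nmM^2)$ batches. So $k=O(n^2m^4D^7)=O(D^{7+4\epsilon})$, and $k^{1/7-\epsilon}\le D$ for all large formulas.

\textbf{Satisfiable formulas give $\OPT\le9$.} From each batch $A_t$ we choose a subset $K_t$ to carry over. The five slots starting at $5t$ will serve $K_{t-1}\cup(A_t\setminus K_t)$, and five final slots will serve the last carry. All delays are then at most $9$. By (F1), it suffices that
\begin{equation}\label{eq:carry}
\ell(K_t,v)\ge\ell(K_{t-1},v)+\ell(A_t,v)-5\qquad\text{for all }v.
\end{equation}
Let $f$ be $0$ on spacers, $1$ on $e$-lanes, and given by a satisfying assignment on the other lanes. If the carry has load $2+f$ in parts 1 and 2, and load $2$ in parts 3 and 4, then~\eqref{eq:carry} holds. Such carries clearly exist in parts 1, 3 and 4.

Consider a test. Each complete copy contributes $0$ to~\eqref{eq:red}, and an initial piece of copy $j$ contributes $0$ or $\eta_j$. So $B_f=-R_f\in\{-1,0,1\}$ on spacers. Each lane is joined to a spacer by a red arc, so $B_f\in\{-1,0,1\}$ everywhere, and $R_f=f-B_f\in\{-1,0,1,2\}$. We carry $1+R_f$ copies of each red tile and $1+B_f$ copies of each blue tile. These copies are available, and their load is $2+f$.

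\textbf{Unsatisfiable formulas give $\OPT>D$.} Suppose that a schedule has maximum delay at most $D$. Let $q$ denote the backlog after the five slots of a batch. By Lemma~\ref{lem:backlog}(b), at the end of each round $q$ takes the same value at all vertices. This value lies in $\{0,\dots,D\}$ and is initially $0$. So some round begins with a value $s$ and ends with a value at most $s$.

Fix this round, and put $f:=q-s$. Apply Lemma~\ref{lem:backlog}(c) from the start of the round and towards its end. Throughout part 2, we find that $f$ is $0$ on spacers, $1$ on $e$-lanes, and $0$ or $1$ on the other lanes, and that it never decreases. So there are at most $nM$ changes, and some pass has at most $D$ of them. Let $f^\circ$ be $f$ at the start of that pass.

At the end of a test, all pending trips are tiles of that test. The map $g\mapsto R_g(v_+)$ is linear. It sends the indicator of a blue tile to $0$, and the indicator $g$ of a red tile to $g(v_+)-g(v_-)$. Hence $|R_q(v_+)|\le D$ by Lemma~\ref{lem:backlog}(a). Since $R_q=R_f$, equation~\eqref{eq:red} gives $|\sum_v\sigma(v)f(v)|\le D$. Therefore
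\[
\Big|\sum_v\sigma(v)f^\circ(v)\Big|\le2D\qquad\text{for every test.}
\]
The sum on the left equals $\langle\eta,\rho^C\rangle$, where $\rho^C_j+1$ is the number of variables of $C$ that $f^\circ$ sets to $1$ in copy $j$. Every copy violates some clause, so some $C$ has $\|\rho^C\|_2^2\ge M/m>4D^2$. But the average of $\langle\eta,\rho^C\rangle^2$ over the rows $\eta$ is $\|\rho^C\|_2^2$, a contradiction. Lemma~\ref{lem:slots} turns the instance into a runway.
\end{proof}

\section{Hardness of approximation on oriented trees}\label{sec:hard}
The Hadamard tests were needed because the copies of a variable could disagree. In a tree we can store the copies on side vertices and use the main path to force them to agree. This gives the optimal exponent.

\begin{theorem}\label{thm:tree}
For every $\epsilon\in(0,1/3)$, it is NP-hard to distinguish $\OPT\le2$ from $\OPT>k^{1/3-\epsilon}$ for max-delay TDW on oriented trees of max degree three.
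\end{theorem}
\begin{proof}
We first rewrite the formula as a system over the integers. The unknowns are the variables, an unknown $w_C$ for each clause $C$, and two unknowns $o,e$. Let $N$ be their number. The \emph{inequalities} are
\[
\alpha\ge\alpha\ \text{ and }\ \alpha\ge o\ \text{ for every unknown }\alpha,\qquad e\ge o+1,\qquad o\ge e-1.
\]
For each clause $C=\{\alpha,\beta,\gamma\}$, the \emph{equations} are $\alpha+\beta=o+w_C$ and $w_C+\gamma=o+e$. A satisfying assignment extends to a $0/1$ solution with $o=0$ and $e=1$. Conversely, in any integer solution the numbers $\alpha-o$ are nonnegative and sum to $1$ on each clause, so the formula is satisfiable. The trivial inequalities $\alpha\ge\alpha$ will serve to equalize copies.

\textbf{The tree.} Let $D:=N^{\lceil1/\epsilon\rceil}$ and $M:=D+1$. The tree has a directed path $p_1,\dots,p_{4M}$, called the \emph{spine}. For each $j\in[4M]$ and each unknown $\alpha$, it has a \emph{side vertex} $u_{j,\alpha}$ and an arc $(p_j,u_{j,\alpha})$.

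\textbf{The trips.} Time proceeds in unit steps. We list below the trips that meet the spine. In addition, every step releases a one-vertex trip at each side vertex that is not on a listed trip of that step. So every side vertex receives exactly one trip per step.

Given a map $\pi$ from $[4M]$ to the unknowns, a \emph{$\pi$-link} consists of $D$ steps, each releasing the paths $(p_j,u_{j,\pi(j)})$ for all $j$. An \emph{$\alpha$-link} is the case of the constant map $\alpha$. A \emph{drain} is one step that releases nothing on the spine.
\begin{itemize}
\item The \emph{check of an inequality} $\beta\ge\alpha+c$, where $c\in\{-1,0,1\}$, has five parts: an $\alpha$-link; $D$ steps, each releasing the whole spine; one step releasing $1+c$ copies of the spine; a $\beta$-link; and a drain.
\item The \emph{check of an equation} $\alpha+\beta=o+\delta$ uses the map $\pi$ whose values are $\alpha,o,\beta,\delta$, repeated $M$ times. It has four parts: a $\pi$-link; $D$ \emph{domino steps}; a $\pi$-link; and a drain. The domino steps alternately release the two tilings
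\[
(p_1,p_2),(p_3,p_4),\dots,(p_{4M-1},p_{4M})\quad\text{and}\quad(p_1),(p_2,p_3),(p_4,p_5),\dots,(p_{4M}).
\]
\end{itemize}
A \emph{round} checks all the inequalities and then all the equations. The instance consists of $ND+1$ rounds. A round has $O(ND)$ steps and a step has $O(ND)$ trips. So $k=O(N^3D^3)=O(D^{3+3\epsilon})$, and $k^{1/3-\epsilon}\le D$ for all large formulas.

\textbf{Satisfiable formulas give $\OPT\le2$.} Let $\val$ be a $0/1$ solution with $\val(o)=0$ and $\val(e)=1$. After each step, the pending trips will be pairwise disjoint. They will cover the side vertices $u_{j,\alpha}$ with $\val(\alpha)=1$, no other side vertices, and a set $Z$ of spine vertices.

In an \emph{ordinary} step, we hold some of the new trips, and serve the other new trips together with all old pending trips. This is feasible if, at each vertex, the old backlog plus the number of new trips minus the new backlog is at most $1$. We hold a new trip through $u_{j,\alpha}$ exactly when $\val(\alpha)=1$, so the condition holds at side vertices. It remains to follow $Z$. Each check begins with $Z=\emptyset$, a $\pi$-link sets $Z=\{p_j:\val(\pi(j))=1\}$, and the drain empties $Z$.

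In the check of $\beta\ge\alpha+c$, all steps are ordinary. We hold the spine in each of the $D$ middle steps if $\val(\alpha)=1$. In the next step we hold $\val(\alpha)+c$ copies of it. For each of our inequalities this number lies between $0$ and $\val(\beta)$, so that step and the $\beta$-link are feasible.

In the check of $\alpha+\beta=o+\delta$, there are three cases after the first link. If $\val(\delta)=0$, then $Z=\emptyset$. If $\val(\beta)=\val(\delta)=1$, then $Z=\{p_j:j\equiv3,0\pmod4\}$, which is a union of tiles of the first tiling. If $\val(\alpha)=\val(\delta)=1$, then $Z=\{p_j:j\equiv1,0\pmod4\}$, which is a union of tiles of the second. Choose a tiling in which $Z$ is a union of tiles. When it is released, take an ordinary step and hold the tiles in $Z$. When the other tiling is released, serve all new trips, which are disjoint, and leave the pending trips as they are. The second link and the drain are ordinary.

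No two consecutive steps fail to be ordinary, so no trip waits more than two steps. One last slot serves the trips that are pending at the end.

\textbf{Unsatisfiable formulas give $\OPT>D$.} Suppose that a schedule has maximum delay at most $D$. We will find an integer solution of the system. By Lemma~\ref{lem:backlog}(c), backlogs at side vertices never decrease. So the $N$ integers
\[
\mu(\alpha):=\max_j q(u_{j,\alpha})\in\{0,\dots,D\}
\]
never decrease, and there is a round in which none of them changes. Fix this round. By Lemma~\ref{lem:backlog}(b), at the end of a $\pi$-link we have $q(p_j)=q(u_{j,\pi(j)})$ for all $j$.

Consider the check of $\beta\ge\alpha+c$. After the $\alpha$-link, some spine vertex has backlog $\mu(\alpha)$. After the next $D$ steps all spine vertices have equal backlog, by Lemma~\ref{lem:backlog}(b), and this backlog is at least $\mu(\alpha)$. One step later every spine backlog is at least $\mu(\alpha)+c$. So after the $\beta$-link,
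\[
\mu(\beta)\ge q(u_{j,\beta})\ge\mu(\alpha)+c\qquad\text{for every }j.
\]
Thus $\mu$ satisfies the inequalities. Moreover, from the check of $\alpha\ge\alpha$ until the end of the round, $q(u_{j,\alpha})=\mu(\alpha)$ for every $j$.

Now consider the check of $\alpha+\beta=o+\delta$. We have $q(p_j)=\mu(\pi(j))$ at the end of both links, and $q(p_j)$ cannot decrease in between. So the same equality holds at the end of the domino steps. At that time, every pending trip on the spine is a tile. A two-vertex tile contributes $0$ to $\sum_j(-1)^jq(p_j)$, while $(p_1)$ contributes $-1$ and $(p_{4M})$ contributes $+1$. By Lemma~\ref{lem:backlog}(a),
\[
M\,\big|\mu(o)+\mu(\delta)-\mu(\alpha)-\mu(\beta)\big|=\Big|\sum_j(-1)^jq(p_j)\Big|\le D<M.
\]
So $\mu$ satisfies the equations too, and the formula is satisfiable. Lemma~\ref{lem:slots} gives a TDW instance of max degree three.
\end{proof}

\begin{remark}
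In Lemma~\ref{lem:slots} we may lengthen the arcs into the $t_i$ so that all trips have the same length $\Lambda$. The min-max optimum is then $\Lambda+\OPT$. Hence min-max TDW is NP-hard to approximate within an additive error of $k^{1/7-\epsilon}$ on runways, and of $k^{1/3-\epsilon}$ on oriented trees.
\end{remark}

\section{Approximation algorithm}\label{sec:alg}
There is a simple $O(\sqrt k)$-approximation. Group the trips into blocks of $\lceil\sqrt k\,\rceil$ consecutive release times, and serve the blocks in turn using (F1). The load of a block exceeds its length by at most $\OPT$, and at most $\sqrt k$ blocks have any excess.

To do better, we must pass most block boundaries without losing even one slot. We show that this is possible at a boundary if the blocks have length about $\kappa\cdot\OPT$ and at most $\kappa$ trips are released just before it. Such a boundary can be found in any stretch of that length containing at most $\kappa^2$ trips. So we lose time at most $k/\kappa^2$ times, and $\kappa=k^{1/3}$ balances the two costs.

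\subsection{Algorithm}
We may assume that the release times lie in $[0,k^2]$. Indeed, moving each trip in turn to its earliest available slot makes all delays less than $k$ and increases none. So the instance can be split wherever consecutive release times differ by at least $k$, and each part can be shifted in time. By Proposition~\ref{prop:easy} we may also assume that $\OPT\ge1$.

Fix an integer $F\ge1$. A \emph{fractional schedule} consists of numbers $x_{i,s}\ge0$, which vanish unless $r_i\le s<r_i+F$, such that
\[
\sum_sx_{i,s}=1\ \text{ for each trip }i,\qquad\sum_{i:v\in P_i}x_{i,s}\le1\ \text{ for each vertex $v$ and slot $s$.}
\]
For an integer $t$, let $x(t)\in[0,1]^k$ have coordinates $x_i(t):=\sum_{s<t}x_{i,s}$. Define the \emph{idle count}
\[
h_x(v,t):=t-\ell(x(t),v).
\]
It is linear in $x$, up to a constant, and nondecreasing in $t$.

Algorithm~\ref{alg} computes integer lower bounds $g_j$ on the idle counts at checkpoints $Y_j$. The bounds are rounded up and fed into the next linear program, in the manner of Chv\'atal--Gomory cuts. The algorithm then builds nested sets of trips whose loads follow these bounds. We run it for $F=1,2,\dots$, and keep the first run that does not abort.

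\begin{algorithm}[h]
\caption{Rounded idle counts, with checkpoints at quiet times.}\label{alg}
\begin{algorithmic}[1]
\State $\kappa\gets\lceil k^{1/3}\rceil$; \ $W\gets9\kappa F$; \ $Y_0\gets0$; \ $T_0\gets0$; \ $g_0\gets0$; \ $S_0\gets\emptyset$; \ $E_0\gets5W$
\For{$j=1,2,\dots$, while $S_{j-1}\ne[k]$}
\State Choose $Y_j\in\{3jW+aF:a\in[\kappa]\}$ minimizing $m_j:=|\{i:Y_j-F\le r_i<Y_j\}|$
\State $X_j\gets\{\text{fractional schedules }x:h_x(v,Y_{j-1})\ge g_{j-1}(v)\text{ for all }v\}$; abort if $X_j=\emptyset$
\State $g_j(v)\gets\big\lceil\min_{x\in X_j}h_x(v,Y_j)\big\rceil$ for each vertex $v$
\If{$m_j\le\kappa$} \Comment{light checkpoint}
\State $T_j\gets Y_j-W$; \ $\theta_j\gets0$
\State Find a set $S_j$ with $\{i:r_i<Y_j-2W\}\subseteq S_j\subseteq\{i:r_i<Y_j\}$ and\label{line:light}
\Statex \hspace{6em}$g_{j-1}(v)\le T_j-\ell(S_j,v)\le g_j(v)$ for all $v$
\Else \Comment{heavy checkpoint}
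\State $T_j\gets Y_j$; \ $\theta_j\gets F$; \ $S_j\gets\{i:r_i<Y_j\}$
\EndIf
\State $E_j\gets E_{j-1}+T_j-T_{j-1}+\theta_j$
\State Serve $S_j\setminus S_{j-1}$ in the slots $E_{j-1},\dots,E_j-1$, using (F1)\label{line:serve}
\EndFor
\end{algorithmic}
\end{algorithm}

The main difficulty is to show that the set in line~\ref{line:light} exists. Each value $g_j(v)$ may come from a different fractional schedule, and we need to match all of them at once.

\subsection{Splicing fractional schedules}
Fix an integer $T$ throughout this subsection. A \emph{cut of radius $w$} is a vector $z\in[0,1]^k$ with $z_i=1$ whenever $r_i<T-w$, and $z_i=0$ whenever $r_i\ge T+w$. It describes the trips served before time roughly $T$, and we put $h_z(v):=T-\ell(z,v)$. A cut of radius $w$ is also a cut of any larger radius. For every fractional schedule $x$, such a cut satisfies
\begin{equation}\label{eq:sandwich}
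x(T-w)\le z\le x(T+w+F)
\end{equation}
coordinatewise. Indeed, $x_i(T-w)>0$ implies $z_i=1$, and $z_i>0$ implies $x_i(T+w+F)=1$.

The next lemma lets a cut switch to following $x$ at a place where their idle counts cross. We ignore arc directions here. Deleting an edge $pv$ splits $H$ into a \emph{$p$-side} and a \emph{$v$-side}.

\begin{lemma}[Splicing]\label{lem:splice}
Let $z$ be a cut of integer radius $w\ge0$, and let $x$ be a fractional schedule. Put $a:=T-w$ and $b:=T+w+F$. Suppose that an edge $pv$ satisfies
\[
h_z(p)\le h_x(p,b)\qquad\text{and}\qquad h_z(v)>h_x(v,b).
\]
Then there is a cut $z'$ of radius $w+F$ such that $h_{z'}=h_z$ on the $p$-side, and $h_x(u,a)\le h_{z'}(u)\le h_x(u,b)$ for every $u$ on the $v$-side.
\end{lemma}
\begin{proof}
Let $I$ be the set of trips containing $v$ but not $p$, and let $J$ be the set containing $p$ but not $v$. Raise the coordinates $z_i$ with $i\in I$ continuously towards $x_i(b)$. This lowers the idle count at $v$. If we raised them all the way, then by~\eqref{eq:sandwich} it would become
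\[
h_z(p)+\sum_{i\in J}z_i-\sum_{i\in I}x_i(b)\ \le\ h_x(p,b)+\sum_{i\in J}x_i(b)-\sum_{i\in I}x_i(b)\ =\ h_x(v,b).
\]
So we can stop at a vector $\tilde z$ with $h_{\tilde z}(v)=h_x(v,b)$. It satisfies $x(a)\le\tilde z\le x(b)$ and
\begin{equation}\label{eq:mass}
\sum_{i:v\in P_i}\big(x_i(b)-\tilde z_i\big)=b-T.
\end{equation}
For each trip $i$ through $v$, choose $\tau_i\in[0,1]$ with $x_i(b)-\tilde z_i=\tau_i\,(x_i(b)-x_i(a))$.

By (F2), for each slot $s\in[a,b)$ there is a random set $Q_s$ of pairwise disjoint trips that contains each $i$ with probability $x_{i,s}$. If $Q_s$ contains a trip $i$ through $v$, which is then unique, \emph{cancel} slot $s$ with probability $\tau_i$. Otherwise do not cancel it. For every trip $i$, let $c_i$ be the expected number of canceled slots $s$ with $i\in Q_s$. Then $0\le c_i\le x_i(b)-x_i(a)$. For trips through $v$ we have $c_i=x_i(b)-\tilde z_i$. By~\eqref{eq:mass}, the expected number of canceled slots is $b-T$.

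Set $z'_i:=x_i(b)-c_i$ if $P_i$ meets the $v$-side, and $z'_i:=z_i$ otherwise. A trip that meets both sides contains $p$ and $v$, so it has $z'_i=\tilde z_i=z_i$. Hence $h_{z'}=h_z$ on the $p$-side. Also $x(a)\le z'\le x(b)$, so $z'$ is a cut of radius $w+F$.

For $u$ on the $v$-side,
\[
h_x(u,b)-h_{z'}(u)=(b-T)-\sum_{i:u\in P_i}c_i.
\]
The right side is the expected number of canceled slots $s$ in which no trip of $Q_s$ contains $u$. It is nonnegative. It is at most the expected number of all slots $s\in[a,b)$ in which no trip of $Q_s$ contains $u$, and that number is $h_x(u,b)-h_x(u,a)$.
\end{proof}

Each splice adds $F$ to the radius, so we cannot afford one at every vertex. The following Helly-type lemma uses a number of splices that does not depend on the size of the tree.

\begin{lemma}\label{lem:helly}
Let $X$ be a nonempty polytope of fractional schedules, and put $\hat h(v,t):=\min_{x\in X}h_x(v,t)$. Let $W$ be an integer, and let $m$ be the number of trips with $T+W-F\le r_i<T+W$. If $W\ge(8m+1)F$, then there is a cut $z$ of radius $W$ with
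\[
\hat h(v,T-W)\le h_z(v)\le\hat h(v,T+W)\qquad\text{for every vertex }v.
\]
\end{lemma}
\begin{proof}
Put $Y:=T+W$, and call the $m$ trips \emph{recent}. For any other trip $i$, the value $x_i(Y)$ is $0$ or $1$ and does not depend on $x$.

\textbf{The skeleton.} Root $H$ at any vertex $\rho_0$. Let $K$ be the smallest subtree containing $\rho_0$ and all recent trips. The \emph{key} vertices are $\rho_0$, the ends of recent trips, and the vertices with at least two children in $K$. There are at most $4m$ key vertices besides $\rho_0$. They divide $K$ into at most $4m$ downward paths, which we call \emph{segments}. We note two properties.
\begin{itemize}
\item If $u\notin K$, then $h_x(u,Y)=\hat h(u,Y)$ for all $x\in X$.
\item The interior vertices of a segment all lie on the same recent trips, so their values $h_x(\cdot,Y)$ differ by amounts independent of $x$. Hence a single $x\in X$ attains $\hat h(u,Y)$ at all of them.
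\end{itemize}

\textbf{The invariants.} We process the segments from the root downwards. A key vertex is \emph{reached} if it is $\rho_0$ or the bottom of a processed segment. We maintain a cut $z$ of radius $w$ such that:
\begin{enumerate}
\item[(i)] for every vertex $u$, some $x\in X$ has $h_x(u,T-w)\le h_z(u)\le h_x(u,T+w)$;
\item[(ii)] $h_z(\rho)\le\hat h(\rho,T+w)$ at every reached key vertex $\rho$;
\item[(iii)] $h_z(u)\le\hat h(u,Y)$ at every interior vertex $u$ of a processed segment.
\end{enumerate}
We begin with $w:=F$ and $z:=x(T)$, where $x$ attains $\hat h(\rho_0,T)$. Each segment will increase $w$ by $2F$, so $w\le(8m+1)F\le W$ throughout.

Increasing $w$ preserves the invariants. So does applying Lemma~\ref{lem:splice} to a schedule in $X$ and an edge $pv$ of the current segment, with $p$ the parent of $v$, provided that we then add $F$ to $w$. Indeed, the lemma gives (i) on the $v$-side, and all the vertices in (ii) and (iii) lie on the $p$-side.

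\textbf{Processing a segment.} Let the segment run from a reached vertex $\rho$ down to $\rho'$. We make at most two splices.

First let $x\in X$ attain $\hat h(\cdot,Y)$ on the interior of the segment, and put $b:=T+w+F$. By (ii), the inequality $h_z\le h_x(\cdot,b)$ holds at $\rho$. If it fails somewhere on the segment, splice with $x$ at the edge just above the \emph{first} failure. In either case add $F$ to $w$. Now $h_z\le h_x(\cdot,b)\le h_x(\cdot,Y)$ on the whole segment, so the bound in (iii) holds on its interior.

Next put $b':=T+w+F$ for the new $w$, and let $x'\in X$ attain $\hat h(\rho',b')$. Let $p$ be the \emph{last} vertex of the segment with $h_z(p)\le h_{x'}(p,b')$. It exists, since $\rho$ has this property by (ii). If $p\ne\rho'$, splice with $x'$ at the edge of the segment just below $p$. At the vertices of the segment below $p$, the old value of $h_z$ was greater than $h_{x'}(\cdot,b')$, and the new value is at most $h_{x'}(\cdot,b')$. So $h_z$ does not increase anywhere on the segment, and the bound in (iii) survives. In either case add $F$ to $w$. Now $h_z(\rho')\le h_{x'}(\rho',b')=\hat h(\rho',T+w)$, which is (ii) for $\rho'$.

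\textbf{Conclusion.} When all segments have been processed, (i) gives the lower bound at every vertex. The upper bound follows from (ii) at key vertices, from (iii) at the other vertices of $K$, and from (i) outside $K$.
\end{proof}

\subsection{Analysis on oriented trees}
\begin{theorem}\label{thm:alg}
Max-delay TDW on oriented trees has a polynomial-time $O(k^{1/3})$-approximation algorithm. Unless $\mathrm{P}=\mathrm{NP}$, it has no polynomial-time $O(k^{1/3-\epsilon})$-approximation algorithm for any $\epsilon>0$.
\end{theorem}
\begin{proof}
The second statement follows from Theorem~\ref{thm:tree}. For the first, we analyze Algorithm~\ref{alg}. Since $\kappa F\le W$, we have $2W\le Y_j-Y_{j-1}\le4W$. In particular, the sets $S_j$ are nested and the numbers $T_j$ are increasing.

\textbf{The run with $F=\OPT+1$ does not abort.} An optimal schedule is a fractional schedule $x^*$ with integer idle counts. We have $h_{x^*}(v,0)=0$, so $x^*\in X_1$. If $x^*\in X_j$, then $h_{x^*}(v,Y_j)\ge g_j(v)$ by integrality, so $x^*\in X_{j+1}$. Hence the run that we keep has $F\le\OPT+1\le k$. The rest of the analysis uses only that each $X_j$ is nonempty.

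\textbf{Light checkpoints.} Here $W=9\kappa F\ge(8m_j+1)F$. Apply Lemma~\ref{lem:helly} with $X=X_j$ and $T=T_j$. Since $Y_{j-1}\le T_j-W$ and $T_j+W=Y_j$, we get a cut $z$ of radius $W$ with
\[
g_{j-1}(v)\le\hat h(v,T_j-W)\le T_j-\ell(z,v)\le\hat h(v,Y_j)\le g_j(v)\qquad\text{for all }v.
\]
So the constraints of line~\ref{line:light} have a fractional solution. All their bounds are integers. By (F2), any vertex of the corresponding polytope is a suitable set $S_j$.

\textbf{Heavy checkpoints.} For $x\in X_j$, the part of $S_j$ not served before $Y_j$ is served in the next $F$ slots. Thus $h_x(v,Y_j)-F\le T_j-\ell(S_j,v)\le h_x(v,Y_j)$. Also $h_x(v,Y_j)\ge g_{j-1}(v)$. Taking $x$ to minimize $h_x(v,Y_j)$, we see that at checkpoints of both kinds
\begin{equation}\label{eq:track}
g_{j-1}(v)-\theta_j\le T_j-\ell(S_j,v)\le g_j(v).
\end{equation}
The upper bound holds for $j=0$ as well.

At a heavy checkpoint, each of the $\kappa$ candidate windows contains more than $\kappa$ release times. All candidate windows, over all $j$, are disjoint. So there are at most $k/\kappa^2\le\kappa$ heavy checkpoints, and $\sum_j\theta_j\le\kappa F\le W$.

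\textbf{Feasibility and delay.} Combine the lower bound in~\eqref{eq:track} for $j$ with the upper bound for $j-1$. The terms $g_{j-1}(v)$ cancel, leaving
\[
\ell(S_j\setminus S_{j-1},v)\le T_j-T_{j-1}+\theta_j=E_j-E_{j-1}.
\]
So line~\ref{line:serve} has enough slots. Next, $E_j=T_j+5W+\sum_{j'\le j}\theta_{j'}$ lies between $Y_j+4W$ and $Y_j+6W$. A trip $i\in S_j\setminus S_{j-1}$ therefore satisfies
\[
Y_{j-1}-2W\le r_i<Y_j\le E_{j-1}\le y_i<E_j\le Y_{j-1}+10W.
\]
It is served after its release, with delay less than
\[
12W\le108\lceil k^{1/3}\rceil(\OPT+1)\le216\lceil k^{1/3}\rceil\,\OPT.
\]

Finally, a run ends once $Y_j-2W>k^2$. It solves polynomially many linear programs of polynomial size, and there are at most $k$ runs.
\end{proof}

\section{Conclusions}\label{sec:concl}
Measuring delay in place of arrival time changes the complexity of Time Disjoint Walks even when there are no routes to choose. On oriented trees, the makespan can be approximated within a factor of two, while the best polynomial-time ratio for maximum delay has exponent exactly $1/3$ unless $\mathrm{P}=\mathrm{NP}$.

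The main open question is the exponent for runways, or equivalently for interval conflict graphs. Our results place it between $1/7$ and $1/3$. The tight reduction uses side vertices to store values while the spine is reused, and a runway has no such storage. It would also be interesting to extend the algorithm to all chordal conflict graphs. There the rounding step at light checkpoints is no longer available, since it relies on total unimodularity.

\end{document}
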